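# Nearly Root-n One-measurement Stochastic Approximation under an Unknown Smooth Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a loss changes between measurements, each version of it can be measured only once. A cumulative excess loss of order $\sqrt n$ is known to be attainable for convex losses, yet stochastic approximation converges under a much weaker Lyapunov condition. This paper shows that a smooth Lyapunov function supports almost the same rate. The losses are Lipschitz functions on a convex body in $\mathbb R^p$, and the measurements are bounded and unbiased. The losses may be nonconvex, nonsmooth and different at every step. They must all decrease, at a rate at least proportional to the excess loss, along one unknown flow that leaves the body invariant. If its vector field lies in a known $m$-dimensional convex family with $s$ bounded derivatives, the expected cumulative excess loss is $O(n^{1/2+1/(2s+2)}\log^2n)$, with a constant polynomial in $m$ for fixed $s$. For any $\eta>0$, the bound $O(n^{1/2+\eta})$ is attainable when the field is known only to be sufficiently smooth. The exponent $1/2$ cannot be lowered. Without bounds on the derivatives of the field, the exponent is at least $p/(p+1)$.

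## 1. Introduction

Spall (1997) showed that stochastic approximation (SA) can be run with a single randomly perturbed loss measurement per iteration. He recommended this form for feedback control, where the process may change before a second measurement can be made. In that situation the $k$th measurement comes from its own loss $L_k$, with gradient $g_k$, and the loss at the measured point $\theta_k$ is actually incurred. The natural criterion is then the cumulative excess loss, or regret, $\sum_{k\le n}[L_k(\theta_k)-L_k(\theta^*)]$.

Since Blum (1954), convergence proofs for SA have rested on a Lyapunov function. In terms of its gradient $V$, the basic requirement is

$$V(\theta)^Tg_k(\theta)\ge0. \tag{1}$$

A quantitative form is

$$V(\theta)^Tg_k(\theta)\ge\gamma\,[L_k(\theta)-L_k(\theta^*)],\qquad\gamma>0. \tag{2}$$

The algorithm does not know $V$. Convex losses satisfy (2) with $V(\theta)=\theta-\theta^*$. Other fields allow curved and branching valleys, and we do not even require $V$ to be a gradient.

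The known fast rates need much more than (1) or (2). The asymptotic theory of Spall (1997) and Polyak and Tsybakov (1990) treats a fixed smooth loss with a nondegenerate minimum. For changing convex Lipschitz losses, the one-measurement gradient method has regret $O(n^{3/4})$ (Flaxman *et al.*, 2005). More elaborate methods attain $\sqrt n$ up to logarithms (Bubeck *et al.*, 2021), most recently with the factor $p^{3/2}$ (Bakhtiari *et al.*, 2026; He and Zhang, 2026). Beyond convexity, Lee and Valiant (2016) minimize star-convex functions in polynomial time, and Barakat *et al.* (2026) obtain regret $O(n^{3/4})$ for losses that are convex after a change of coordinates. To my knowledge, no rate near $\sqrt n$ has been proved under the general Lyapunov condition.

This paper proves such a rate, using smoothness of $V$ and no smoothness of the losses. The main device is a new perturbation. Measurement points are produced by following several candidate descent flows in turn, each for a random time. Perturbing all these times simultaneously gives derivative estimates from one measurement, and the Taylor expansion that controls their bias involves only the fields.

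Several ingredients come from elsewhere. Playing a stationary law of candidate transformations appears in Blum and Mansour (2007) and in the kernel method of Bubeck *et al.* (2021). Ahunbay (2024) studies regret against vector fields when gradients are observed. Integration by parts in switching times is used by Bakhtin *et al.* (2018). The series expansion is that of Chen (1957), and the passage to a free algebra follows the idea of Rothschild and Stein (1976). The outer recursion resembles the rank-one recursion of He and Zhang (2026) and the step-size adaptation of Hansen and Ostermeier (2001).

## 2. Algorithm

Let $\Theta$ be a known convex body in the unit ball of $\mathbb R^p$. The number of measurements $n\ge3$ is known, and $s\ge1$ is an integer. Let $\mathcal F_k$ contain everything that precedes the random draws of step $k$, including $L_k$. Thus the losses may react to the past.

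**(A1)** Each $L_k:\Theta\to[-1,1]$ is 1-Lipschitz. The measurement satisfies $|y_k|\le1$, and its mean, given $\mathcal F_k$ and the draws of step $k$, is $L_k(\theta_k)$.

Call a field $V$ *outward* if $\nu^TV(\theta)\ge0$ for every outer normal $\nu$ at every boundary point $\theta$ of $\Theta$. For Lipschitz $V$, Nagumo's theorem says that this holds exactly when solutions of $\dot\theta=-V(\theta)$ remain in $\Theta$. Call $V$ *admissible* if it is outward, is $C^s$ near $\Theta$, and has derivatives of orders $0,\dots,s$ bounded by 1 in operator norm on $\Theta$.

**(A2)** A family of admissible fields $\{V_w:w\in\Omega\}$ is known, where $\Omega\subset\mathbb R^m$ is a convex body and $V_w$ is affine in $w$.

By John's theorem we may assume that $\Omega$ contains the unit ball and lies in the ball of radius $m$, both centered at 0. Put $q=2m$. Below, $C$ denotes constants that depend only on $s$.

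The first lemma replaces the simultaneous perturbation gradient approximation.

**Lemma 1.** There is a $C$ such that the following holds with $\delta=q^Cn^{-s/(2s+2)}$. For any admissible $W_1,\dots,W_q$, one can generate random pairs $(x^j,\psi^j)\in\Theta\times\mathbb R^q$, $j=1,\dots,q$, with $|\psi^j_l|\le\delta\sqrt n\log n$, such that every $C^1$ function $f$ with $|\nabla f|\le1$ satisfies

$$\big|E[f(x^j)\psi_l^j]-E[(W_l^T\nabla f)(x^j)]\big|\le\delta\quad\text{for all }j,l, \tag{3}$$

$$\Big|\sum_jE[(W_j^T\nabla f)(x^j)]\Big|\le\delta. \tag{4}$$

By (3), one measurement estimates the derivatives along all the candidate fields. By (4), no function can increase appreciably along all of them on average. Hence, if the true field has a large derivative at the measured points, the measurements distinguish it from the candidates.

*Proof.* **Step 1: a switching schedule.** Let $\mathcal A$ be the real algebra of polynomials in noncommuting letters $X_1,\dots,X_q$, with all words longer than $s$ set to zero. Let $\mathcal A_+$ be the span of the nonempty words. We use the $\ell_1$ norm of the coefficients, which is submultiplicative. A product of exponentials $e^{t_iX_{j_i}}$ with $\sum|t_i|\le T$ has norm at most $(1+T)^s$, and so does its inverse.

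A *schedule* is a sequence of indices $j_1,\dots,j_N$. For durations $t\in\mathbb R^N$, its *columns* are

$$c_i(t)=e^{t_NX_{j_N}}\cdots e^{t_{i+1}X_{j_{i+1}}}X_{j_i}\in\mathcal A_+ .$$

Write $\Gamma(t)\alpha=\sum_i\alpha_ic_i(t)$ and $\mathbf 1=(1,\dots,1)$.

Consider first an alphabet of $s$ letters. We claim that some schedule has columns spanning $\mathcal A_+$ at $t=\mathbf 1$. The finite products $P$ of the elements $e^{X_j}$ span $\mathcal A$, because

$$(e^{X_{i_1}}-1)\cdots(e^{X_{i_d}}-1)=X_{i_1}\cdots X_{i_d}+\text{longer words}.$$

Adding indices at the start of a schedule preserves its columns. It can create any new column of the form $SPX_j$, where $S=e^{X_{j_N}}\cdots e^{X_{j_1}}$. Since $S$ is invertible, these elements span $\mathcal A_+$. The rank can therefore be increased until it is full. Fix one such basic schedule, which depends only on $s$.

Now return to $q$ letters. For every map $\{1,\dots,s\}\to\{1,\dots,q\}$, relabel the basic schedule by that map, and concatenate the $q^s$ results. The length is $N\le Cq^s$, and each index occurs exactly $N/q$ times.

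Every word $Y$ of length $d\le s$ is a relabeling of $X_1\cdots X_d$. Hence a combination of the columns from one copy, with coefficients of norm at most $C$, equals $S_YY$. Here $S_Y$ is the product of the exponentials in the later copies. This defines a linear map $Q_0:\mathcal A_+\to\mathbb R^N$ with

$$\|Q_0\|\le C,\qquad\Gamma(\mathbf 1)Q_0=I+\mathcal N,$$

where $\mathcal N$ raises word length and $\|\mathcal N\|\le q^C$. So $Q=Q_0\sum_{r<s}(-\mathcal N)^r$ is a right inverse of $\Gamma(\mathbf 1)$, with $\|Q\|\le q^C$.

The first derivatives of $\Gamma$ are bounded by $q^C$ on $[0,2]^N$. Thus, for a suitable $\sigma=q^{-C}<1$, we have $\|\Gamma(t)Q-I\|\le\frac12$ on the cube $\max_i|t_i-1|\le\sigma$. On that cube,

$$Q(t)=Q\,[\Gamma(t)Q]^{-1}$$

is a right inverse of $\Gamma(t)$. It and its first derivatives are bounded by $q^C$.

**Step 2: the random points.** Put $\lambda=n^{-1/(2s+2)}/(4N)$. A *cycle* follows $\dot x=-\lambda W_{j_i}(x)$ for time $t_i$, successively for $i=1,\dots,N$. All durations are independent, with density proportional to $n^{-2|t_i-1|/\sigma}$ on $[1-\sigma,1+\sigma]$. Then $Et_i=1$ and $P(|t_i-1|>\sigma/2)\le1/n$. Let $\rho$ be the joint density of the durations of one cycle.

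To generate $x^j$, start at a fixed point of $\Theta$ and run a number of complete cycles that is uniform on $\{1,\dots,n\}$. Choose $i$ uniformly among the positions with $j_i=j$. Run the first $i-1$ segments of a further cycle. Finally, run segment $i$ for an independent time with density $r\mapsto P(t_i>r)$, $r>0$. The endpoint is $x^j$. The whole path stays in $\Theta$.

Consider an uninterrupted run of $n+1$ cycles. The law of $x^j$ is $q/(Nn)$ times the expected occupation measure of the segments with index $j$ in cycles $2,\dots,n+1$. On those segments $f$ changes at rate $-\lambda W_j^T\nabla f$. The sum in (4) is therefore $q/(Nn\lambda)$ times an expected difference of two values of $f$. Its magnitude is at most

$$\frac{2q}{Nn\lambda}\le8q\,n^{-s/(2s+2)},$$

which proves (4).

**Step 3: varying the durations.** Let $t$ be the vector of durations in the last complete cycle, and condition on all the other draws. Then $t$ has density $\rho$, and $x^j$ is a $C^1$ function of $t$.

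Let $x(r)$, $0\le r\le T\le4N$, be the path from the start of that cycle to $x^j$, and let $j(r)$ be the active index. Let $J(r)$ be the Jacobian of the flow from time $r$ to time $T$. Then $\dot J=\lambda J\,DW_{j(r)}$ and $\|J\|\le e^{\lambda T}\le e$. With $[W,Y]=DY\,W-DW\,Y$, differentiation of $J(r)Y(x(r))$ gives, for any $C^1$ field $Y$,

$$J(r)Y(x(r))=Y(x^j)+\lambda\int_r^TJ(r')\,[W_{j(r')},Y](x(r'))\,dr'. \tag{5}$$

Define a linear map $\pi:\mathcal A_+\to\mathbb R^p$ by

$$\pi(X_{i_1}\cdots X_{i_d})=\lambda^{d-1}[W_{i_1},[W_{i_2},\dots,W_{i_d}]\cdots](x^j).$$

In particular, $\pi(X_l)=W_l(x^j)$.

If segment $i$ ends at time $r_i$, then $\partial x^j/\partial t_i=-\lambda J(r_i)W_{j_i}(x(r_i))$. Apply (5) to this expression $s$ times. The iterated integrals that appear are the coefficients of the ordered product of exponentials after time $r_i$, with later factors on the left. The remainder is an $s$-fold integral of brackets of length $s+1$, and admissibility bounds those brackets by $C$. Hence

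$$\frac{\partial x^j}{\partial t_i}=-\lambda\big[\pi(S'c_i(t))+R_i\big],\qquad|R_i|\le C(\lambda T)^s\le Cn^{-s/(2s+2)}.$$

Here $S'$ is the product of the exponentials of the incomplete cycle, and it does not depend on $t$.

Put $\alpha^l(t)=Q(t)S'^{-1}X_l$. This vector and its first derivatives are bounded by $q^C$, and $\sum_i\alpha_i^lS'c_i=X_l$. Consequently,

$$\Big|\frac1\lambda\sum_i\alpha_i^l\frac{\partial x^j}{\partial t_i}+W_l(x^j)\Big|\le q^Cn^{-s/(2s+2)}. \tag{6}$$

**Step 4: the weights.** Let $\chi(t)=\min\{1,\,2-2\max_i|t_i-1|/\sigma\}$, which vanishes on the boundary of the cube. Set

$$\psi_l^j=\frac{\operatorname{div}_t(\chi\rho\,\alpha^l)}{\lambda\rho}.$$

Since $|\partial_i\log\rho|\le2\sigma^{-1}\log n$, we have $|\psi_l^j|\le q^Cn^{1/(2s+2)}\log n$, which is the stated bound. Integration by parts gives

$$E[f(x^j)\psi_l^j]=-E\Big[\chi\,\nabla f(x^j)^T\,\frac1\lambda\sum_i\alpha_i^l\frac{\partial x^j}{\partial t_i}\Big].$$

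Now (3) follows from (6) and $P(\chi<1)\le N/n$. ∎

We next define a recursion that searches for the field. Its state consists of a center $\hat w\in\mathbb R^m$, an invertible matrix $M$ and a vector $v$. Initially $\hat w=0$, $M=I$ and $v=0$. Write $z(w)=M(w-\hat w)$, and let $\Delta_1,\dots,\Delta_q$ be the signed coordinate vectors of $\mathbb R^m$. The user chooses $\gamma\in[0,1]$. The other constants are

$$\kappa=3200m,\qquad\tau=\kappa^{-3}n^{-1/2},\qquad a=\frac{\tau^2}{11m\delta\log n}.$$

An *update* with data $(\Delta,c,h)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ first performs, in this order,

$$M\leftarrow(I+\Delta h^T)M,\qquad\hat w\leftarrow\hat w-M^{-1}(c\Delta+\kappa h),\qquad v\leftarrow v+h. \tag{7}$$

It then multiplies $M$ and $v$ by $e^{-\kappa^2\tau^2}$. Finally, if $|v|>1/40$, it multiplies both by $1/(40|v|)$.

Step $k$ of the algorithm has three parts.

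1. *Make the candidates admissible.* While some $w_j=\hat w+M^{-1}\Delta_j$ is outside $\Omega$, let $\nu$ be the unit vector pointing to $\Delta_j$ from the nearest point of $z(\Omega)$, and update with $(4\nu,0,\tau\nu)$.

2. *Measure once.* Draw $j$ uniformly from $\{1,\dots,q\}$. Draw $(x^j,\psi^j)$ from Lemma 1 with $W_l=V_{w_l}$, and draw $\omega$ uniformly from $\Theta$. Take the measurement $y_k$ at $\theta_k=(1-1/n)x^j+\omega/n$.

3. *Update.* Form the affine function
$$\hat G(z)=y_k\Big[\sum_l\Big(\frac1q+\frac12\Delta_l^Tz\Big)\psi_l^j-\gamma\Big]. \tag{8}$$
Update with $(\Delta_j,c,h)$, where $c$ and $h$ are defined by $c+h^Tz\equiv-a\hat G(z)$.

The point $\theta_k$ has a density, so $g_k(\theta_k)$ exists almost surely. The bound on $\psi^j$ shows that in part 3,

$$|c|,\ |h|\le2ma\delta\sqrt n\log n\le\tau.$$

Thus every update has $|\Delta|\le4$ and $|c|,|h|\le\tau$.

## 3. Efficiency

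As in Spall (1997), cost is counted in loss measurements. We first state the main bound, then remove the need for a known family of fields, and finally give lower bounds.

**Theorem 1.** Assume (A1) and (A2). Suppose that for a nonrandom $w^*\in\Omega$ and bounded $\mathcal F_k$-measurable numbers $b_k$, the field $V=V_{w^*}$ satisfies

$$V(\theta)^Tg_k(\theta)\ge\gamma L_k(\theta)-b_k\quad\text{for all }k\text{ and almost all }\theta\in\Theta. \tag{9}$$

Then the algorithm, run with this $\gamma\in[0,1]$, satisfies

$$E\sum_{k=1}^n\big[3V(\theta_k)^Tg_k(\theta_k)+\gamma L_k(\theta_k)-b_k\big]\le R_n:=(2m)^C\,n^{\frac12+\frac1{2s+2}}\log^2n, \tag{10}$$

where $C$ depends only on $s$. In particular:

(i) Under (1), the algorithm with $\gamma=0$ has $E\sum_kV(\theta_k)^Tg_k(\theta_k)\le R_n$.

(ii) Under (2), for a fixed $\theta^*\in\Theta$, it has $E\sum_k[L_k(\theta_k)-L_k(\theta^*)]\le R_n/\gamma$.

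The dimension $p$ enters only through $m$. In (ii), $\theta^*$ need not minimize any individual loss. If it minimizes all of them, then (2) implies (1), and (i) gives the regret bound without knowledge of $\gamma$.

The proof uses a potential that grows only linearly in $z$, so it remains valid when $w^*$ is far from the current candidates. For $w\in\mathbb R^m$, put $z=z(w)$, $\zeta=z-\kappa v$ and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Define

$$\Psi(w)=\tfrac15\langle\zeta\rangle+v^T\zeta+\tfrac\kappa2|v|^2-\log\det M,\qquad u=\frac{\zeta}{5\langle\zeta\rangle}+v.$$

Between updates $|v|\le1/40$, and so $|u|\le1/4$.

**Lemma 2.** An update increases $\Psi(w)$ by at most

$$(1+u^T\Delta)(c+h^Tz)-(c+h^T\Delta)+\tau n^{-1/2}-\tau^2(1+|z|), \tag{11}$$

where $u$ and $z$ are evaluated before the update.

*Proof.* Since $\kappa|v|\le80m$, we have $1+|z|\le82m\langle\zeta\rangle$. Operation (7) replaces $\zeta$ by $\zeta+d$, where

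$$d=\Delta(c+h^Tz),\qquad|d|\le328m\tau\langle\zeta\rangle\le\tfrac12\langle\zeta\rangle.$$

It multiplies $\det M$ by $1+h^T\Delta$. Use concavity of the square root and the inequality $-\log(1+r)\le-r+r^2$ for $|r|\le\frac12$. The increase in $\Psi$ is at most

$$\big[u^Td+h^Tz-h^T\Delta\big]+\Big[\frac{|d|^2}{10\langle\zeta\rangle}+h^Td+\frac\kappa2|h|^2+(h^T\Delta)^2\Big].$$

The first bracket equals the first two terms of (11). The second is at most $13000m^2\tau^2\langle\zeta\rangle$.

The remaining operations multiply $(M,v,\zeta)$ by a common factor $r\le1$, and $|v|\le1/20$ throughout. In terms of the current values,

$$\frac{d\Psi}{d\log r}=\frac{|\zeta|^2}{5\langle\zeta\rangle}+2v^T\zeta+\kappa|v|^2-m\ge\frac{\langle\zeta\rangle}{10}+\kappa|v|^2-2m.$$

During the first rescaling, $\langle\zeta\rangle$ stays above a quarter of its value before the update. That rescaling therefore adds at most $\kappa^2\tau^2(2m-\langle\zeta\rangle/40)$, in terms of the original $\zeta$. During the second rescaling $\kappa|v|^2\ge2m$, so $\Psi$ does not increase. Finally, $2m\kappa^2\tau^2\le\tau n^{-1/2}$ and $\kappa^2/40\ge13000m^2+82m$. ∎

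*Proof of Theorem 1.* The points $w^i=(1-1/n)w^*+\Delta_i/n$, $i=1,\dots,q$, lie in $\Omega$, and $|V_{w^i}-V|\le2/n$ on $\Theta$. Let $\bar\Psi$ be the average of $\Psi(w^i)$. Initially $\bar\Psi\le m$.

We first bound $\bar\Psi$ below. Pair opposite $\Delta_i$ and apply the triangle inequality, the arithmetic–geometric mean inequality and Hadamard's inequality. This shows that the average of $|\zeta|$ over the $w^i$ is at least $(\det M)^{1/m}/n$. Since $\Psi\ge|\zeta|/6-\log\det M$,

$$\bar\Psi\ge\min_{r>0}\Big[\frac r{6n}-m\log r\Big]\ge-m\log(6nm). \tag{12}$$

In part 1 of the algorithm, $\nu^Tz(w)\le1$ for all $w\in\Omega$, and $0\le1+4u^T\nu\le2$. By (11), each update there lowers $\bar\Psi$ by at least $\tau$. By (12), part 1 terminates.

For parts 2 and 3, let all expectations be conditional on $\mathcal F_k$. Extend $L_k$ to a 1-Lipschitz function on $\mathbb R^p$, and put

$$f(x)=E_\omega L_k\big((1-1/n)x+\omega/n\big).$$

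Then $f$ is $C^1$ and $|\nabla f|\le1$. For $w\in\Omega$, the quantity $(V_w^T\nabla f)(x^j)$ is within $3/n$ of $E_\omega[V_w(\theta_k)^Tg_k(\theta_k)]$. Because the family is affine,

$$V_w=\sum_l\Big(\frac1q+\frac12\Delta_l^Tz(w)\Big)W_l.$$

So (A1), (3) and (8) give

$$\Big|E[\hat G(z(w))\mid j]-E[(V_w^T\nabla f-\gamma f)(x^j)\mid j]\Big|\le\delta\big(1+\|z(w)\|_1\big). \tag{13}$$

Let $D_k=V(\theta_k)^Tg_k(\theta_k)-\gamma L_k(\theta_k)+b_k$, which is nonnegative by (9). Take $w=w^i$ and $z=z(w^i)$ in (13). Since $\delta\ge1/n$, the mean $E[\hat G(z)\mid j]$ is within $6m\delta(1+|z|)$ of $E[D_k\mid j]-b_k$. The weight $1+u^T\Delta_j$ lies in $[\frac34,\frac54]$ and has mean 1. Therefore

$$E[(1+u^T\Delta_j)\hat G(z)]\ge\tfrac34ED_k-b_k-8m\delta(1+|z|).$$

Next take $w=w_j$ in (13), average over $j$, and use (4). This gives

$$E\hat G(\Delta_j)\le-\gamma EL_k(\theta_k)+3\delta.$$

Insert the last two inequalities in (11). Since $11am\delta\le\tau^2$, the last term of (11) absorbs the errors. The expected increase of $\bar\Psi$ in part 3 is thus at most

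$$-aE\big[\tfrac34D_k+\gamma L_k(\theta_k)-b_k\big]+\tau n^{-1/2}.$$

Sum over $k$, take unconditional expectations and use (12):

$$aE\sum_k\big[\tfrac34D_k+\gamma L_k(\theta_k)-b_k\big]\le m+m\log(6nm)+1.$$

The summand is one quarter of the summand in (10), and $1/a=11m\kappa^6n\delta\log n$. This proves (10). Part (i) is the case $\gamma=b_k=0$. For (ii), take $b_k=\gamma L_k(\theta^*)$ and use (2) once more in (10). ∎

Because the bound is polynomial in $m$, the family can be allowed to grow with $n$.

**Theorem 2.** Fix $\Theta$ and $\eta>0$. There is an integer $r=r(p,\eta)$, and there is a one-measurement algorithm for each of the cases (1) and (2), with the following property. Assume (A1), and let $V$ be any outward field that is $C^r$ near $\Theta$. Then

$$E\sum_kV(\theta_k)^Tg_k(\theta_k)\le An^{1/2+\eta}\quad\text{under (1)},$$

$$E\sum_k[L_k(\theta_k)-L_k(\theta^*)]\le An^{1/2+\eta}\quad\text{under (2)}.$$

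The algorithms use only $\Theta$, $\eta$ and $n$. The constant $A$ depends on $\Theta$, $\eta$, $V$ and, in case (2), $\gamma$, but not on the losses.

*Proof.* In case (2), divide $V$ by $\gamma$, so that (2) holds with constant 1. Choose $s$ with $1/(2s+2)<\eta/2$, and let $C$ be the constant in (10). Put

$$\beta=\frac{\eta}{2pC},\qquad d=\lceil n^\beta\rceil,\qquad r=\lceil s+p+2/\beta\rceil.$$

Use the family of all admissible fields whose components are trigonometric polynomials of degree at most $d$ in each variable. It is compact and convex, with dimension $m\le p(2d+1)^p$. Hence $(2m)^C=O(n^{\eta/2})$.

Let $\theta^0$ be interior to $\Theta$. The field $V(\theta)+(\theta-\theta^0)/n$ has outer normal components at least $c_0/n$, for some $c_0>0$. Multiply it by a fixed smooth cutoff that equals 1 near $\Theta$ and is supported in $(-\pi,\pi)^p$, within the domain of $V$. The Fourier coefficient of the result at frequency $\xi$ is $O(|\xi|^{-r})$. Truncating at degree $d$ therefore causes an error $O(d^{s+p-r})=O(n^{-2})$ in $C^s$.

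For large $n$, the truncated field is outward, and after division by $\log n$ it is admissible. This member of the family is within $O(1/n)$ of $V/\log n$. In case (1) it satisfies (9) with $\gamma=0$ and $b_k=O(1/n)$. In case (2) it satisfies (9) with $\gamma=1/\log n$ and $b_k=L_k(\theta^*)/\log n+O(1/n)$.

In each case, (10) bounds the required sum by $O(R_n\log n)=O(n^{1/2+\eta})$. The finitely many remaining values of $n$ are absorbed in $A$. ∎

The exponent $1/2$ cannot be improved, by the usual two-point argument. Take $\Theta=[-1,1]$, $L(\theta)=\pm\theta/(4\sqrt n)$ and $V(\theta)=(\theta\pm1)/2$, with measurements in $\{-1,1\}$. By Pinsker's inequality, the two laws of the data are at total variation distance less than $1/2$. At every point the two excess losses add to $1/(2\sqrt n)$. One of the two expected regrets is therefore at least $\sqrt n/8$.

Some control of the derivatives of $V$ is also necessary, even for a fixed loss.

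**Proposition 1.** Let $\Theta$ be the unit ball, with $p\ge2$. For all large $n$ and every algorithm, there is a fixed loss $L$ satisfying (A1), and satisfying (2) with $\gamma=1/6$ for an outward Lipschitz field with $|V|\le1$, whose expected regret is at least $c_pn^{p/(p+1)}$. Here $c_p>0$ depends only on $p$.

*Proof.* Let $\epsilon=c'n^{-1/(p+1)}$, with $c'$ small. For a unit vector $\theta^*$, let $d(\theta)$ be the distance to the segment $[0,\theta^*]$. Define

$$L^0(\theta)=\epsilon(1+|\theta|),\qquad L(\theta)=\min\big\{L^0(\theta),\ \epsilon|\theta-\theta^*|+\tfrac12d(\theta)-1/n\big\}.$$

Let the measurements take the values $\pm1$. The minimizer is $\theta^*$, and the excess loss is at most $3\epsilon$.

Where $d\le1/n$, the second expression in the minimum is the smaller. It is convex, so there $(\theta-\theta^*)^T\nabla L\ge L-L(\theta^*)$. Where $d>0$, put $U=\theta/|\theta|+\nabla d$. Since $\theta^T\nabla d\ge0$, the derivatives of the two expressions along $U$ are at least $\epsilon$ and $\frac12-2\epsilon\ge\epsilon$.

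Choose a Lipschitz $\chi$ with values in $[0,1]$ that equals 1 where $d\le1/(2n)$ and 0 where $d\ge1/n$. Then

$$V=\tfrac12\big[\chi\,(\theta-\theta^*)+(1-\chi)U\big]$$

has the required properties.

We have $0\le L^0-L\le(2\epsilon|\theta|+1/n-d/2)_+$. This is at most $3\epsilon$ everywhere, and at most $3/n$ outside the set $B(\theta^*)=\{d<6\epsilon|\theta|\}$. Directions at angular distance at least $20\epsilon$ give disjoint sets $B(\theta^*)$. There are $K\ge c_p'\epsilon^{1-p}$ such directions.

Under $L^0$, one of these sets receives at most $n/K$ measurements in expectation. For that direction, the relative entropy of the data under $L^0$ with respect to the data under $L$ is at most

$$18(\epsilon^2n/K+1/n)\le1/8.$$

By Pinsker's inequality, under $L$ the set receives at most $n/K+n/4\le n/2$ measurements in expectation. Every other measurement has excess loss at least $\epsilon/2$. The expected regret is thus at least $\epsilon n/4$. ∎

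## 4. Examples

*An unknown quadratic Lyapunov function.* A standard SA assumption (Spall, 2003, Chap. 4) is positivity of $(\theta-\theta^*)^TB\,g_k(\theta)$ for some unknown symmetric positive definite matrix $B$. On the unit ball, $B(\theta-\theta^*)$ is outward whenever the condition number of $B$ is at most $1/|\theta^*|$. The admissible affine fields form a family with $m=p^2+p$, for every $s$. Theorem 1 then gives $R_n\le(2p)^{C(\eta)}n^{1/2+\eta}$, which is polynomial in the dimension for each fixed $\eta>0$.

For a concrete case, let $\Theta$ be the unit disc and $|\theta^*|\le\frac12$. Let $(x_1,x_2)$ be unknown orthonormal coordinates centered at $\theta^*$, and take

$$L_k=\alpha_k|x_1|+\beta_k\min_{c\in S_k}|x_2-cx_1^2|.$$

The numbers $\alpha_k,\beta_k\in[0,\frac16]$ and the nonempty finite sets $S_k\subset[-1,1]$ may change arbitrarily. Thus the number and shape of the sharp curved valleys change at every measurement. Condition (2) holds with $V=(x_1,2x_2)/3$ and $\gamma=1/3$.

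When $\alpha_k=0<\beta_k$ and $S_k=\{0,1\}$, the minimizers form two tangent curves. No diffeomorphism makes this set star-shaped. These losses therefore cannot all be made convex, or even star-convex, by a smooth change of coordinates.

*Unknown coordinates.* Suppose $L_k=F_k\circ\Phi$, where the $F_k$ are convex, $\Phi$ is an unknown smooth diffeomorphism defined near $\Theta$, and $\Phi(\Theta)$ is convex. For any $\theta^*\in\Theta$, the field

$$V(\theta)=D\Phi(\theta)^{-1}[\Phi(\theta)-\Phi(\theta^*)]$$

is outward and satisfies (2) with $\gamma=1$. Under (A1), this setting is a special case of Theorem 2.

*Arbitrary noise.* Spall (1997) asks about the connection with the arbitrary-noise algorithms of Polyak and Tsybakov (1992). Suppose $y_k=L_k(\theta_k)+\epsilon_k$, where $\epsilon_k$ is conditionally independent of the draws of step $k$ given $\mathcal F_k$. Keep the conditions on $L_k$ in (A1), and assume of the noise only that

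$$P(|\epsilon_k|\le1\mid\mathcal F_k)\ge\pi_0>0.$$

Give the algorithm $\tanh y_k$ in place of $y_k$. Its conditional mean satisfies (A1), and the gradient of that mean is $g_k$ times a factor in $[\pi_0/15,1]$. Hence (1) is preserved, and Theorem 1(i) holds for the original losses with the bound $15R_n/\pi_0$. The noise need have no moments and no symmetry.

## 5. Concluding remarks and extensions

A common smooth descent field is enough for one measurement per step to achieve almost the rate known for convex losses. Under condition (2), the regret exponent approaches $1/2$ as the field becomes smoother, although the losses are only Lipschitz. For a fixed loss with minimizer $\theta^*$, a uniformly chosen measurement point has expected excess loss $O(n^{-1/2+\eta})$.

These results concern the number of measurements. The constant $C$ grows with $s$ and has not been optimized, and each measurement is preceded by a long simulation of known flows. For convex losses, the specialized methods cited in Section 1 are sharper and cheaper. Two questions remain open: the best exponent for a given finite smoothness $s$, and whether the factor $n^\eta$ can be replaced by a power of $\log n$ for affine or analytic fields.
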